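\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round,authoryear]{natbib}
\usepackage{enumitem}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\val}{\operatorname{val}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\Fix}{\operatorname{Fix}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\title{Decision Calibration under Feedback:\\ Closed-Loop Guarantees and a Complexity Dichotomy}
\author{Claude}
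\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A forecast used for control changes the outcome it predicts. Standard methods for calibrating vector forecasts under such feedback solve a Brouwer fixed-point problem in every round. We show that the selected-plan moment of decision calibration avoids this cost, and that it is maximal with this property.

For $m$ strongly convex predictive controllers sharing a horizon-$N$ forecast, a deterministic polynomial-time forecaster keeps every cumulative evaluation bias at $\widetilde O(\sqrt{NT})$ over $T$ steps, however the environment reacts. The same forecaster loses only a constant in total squared error to any given base model. Under standard terminal conditions, it also gives nominal receding-horizon control the worst-case disturbance gain of the terminal controller, up to an additive constant.

Our main theorem determines which further tests can be enforced. A fixed smooth test can be added at polynomial cost if and only if it is a gradient field, or equivalently a difference of two controller sensitivities. Any other such test, even the single moment $\sum_t v_{t,1}(y_{t,2}-v_{t,2})$, raises the oracle complexity to $2^{\Omega(d)}$ in forecast dimension $d$. It also makes the problem PPAD-hard for two explicitly given quadratic programs. The reduction uses a rapidly oscillating function to encode an arbitrary fixed-point problem in a potential and one planar circulation.
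\end{abstract}

\section{Introduction}
\label{sec:introduction}

A predictive controller acts on a forecast, and its action changes what happens next. A price forecast moves the demand that sets the price. A forecast of a model residual changes the input that produces the residual. Calibration evidence collected before deployment then describes the wrong operating law. We ask which calibration conditions can be enforced inside the loop, at polynomial cost, when nothing is assumed about the reaction.

\citet{preciado2026} isolates the condition needed to evaluate one plan. If the utility is $U_h(a,p)=c_h(a)+r_h(a)^\top p$, then the evaluation error of the selected plan is $g(h,v)^\top(y-v)$. Here $v$ is the forecast, $y$ is the outcome, and $g$ is the coefficient $r_h$ at that plan. That paper transfers this moment across specified shifts of the context law and constructs larger libraries of monomial tests. Its guarantees concern committed plans and an unchanged conditional outcome law. Feedback deployment is left open, as is the self-consistency of a correction that changes the selected plan.

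We show that feedback separates the selected-plan moment from every smooth enlargement of it.

\subsection{A planar example}
\label{sec:example}
Let forecasts, outcomes and plans lie in $[0,1]^2$, with $U(a,p)=a^\top p-\|a\|^2/2$. The controller selects $a=v$, so its evaluation error is $v^\top(y-v)$. Since the environment sees the plan, randomizing the forecast hides nothing. To stop a positive running error from growing, the forecaster needs a single $v$ such that
\begin{equation}
 \psi(v)^\top(y-v)\le0\qquad\text{for every possible }y,
 \label{eq:hedge}
\end{equation}
where $\psi(v)=v$. This field is the gradient of $\|v\|^2/2$, and~\eqref{eq:hedge} is the first-order condition for maximizing that function. A signed combination of the errors of many controllers is again a gradient. Local ascent therefore solves~\eqref{eq:hedge} approximately in any dimension.

Suppose the operator also wants an unbiased prediction of the secondary quantity $a_1y_2$, such as the load on a constraint. Its error is $v_1(y_2-v_2)$, and its field $\psi(v)=(0,v_1)^\top$ has no potential. This test involves only two coordinates, so on its own it can be handled by a grid search. We prove that it cannot be handled efficiently together with the evaluation errors of controllers that use a longer forecast.

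\subsection{Contributions and use}
\label{sec:contributions}
The main result is a dichotomy for individual tests (Theorem~\ref{thm:dichotomy}). Under feedback, a fixed $C^2$ test can be calibrated efficiently alongside controller sensitivities exactly when its Jacobian is symmetric. Otherwise the problem needs exponentially many oracle calls, and it is PPAD-hard for explicit quadratic programs. In particular, one degree-one monomial test is enough to destroy tractability.

The tractable side (Theorem~\ref{thm:upper}) allows arbitrary histories, delayed outcomes and weights for operating shifts. Its dependence on the horizon and the run length is optimal up to an iterated logarithm. Theorem~\ref{thm:closed_loop} converts it into a bound on the realized cost of receding-horizon control. That bound holds for every disturbance sequence, including sequences generated by unmodeled dynamics.

The algorithm combines established tools. The main technical step is in the lower bound. Theorem~\ref{thm:corrugation} shows that every smooth vector field has positive inner product, away from its approximate zeros, with a field of the form $\nabla A_0+A_1\nabla A_2$. The three scalar functions are explicit and have polynomially bounded derivatives.

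\paragraph{Notation.}
Unmarked norms are Euclidean, and $\log$ is the natural logarithm. The forecast dimension is $d$, the horizon is $N$, and the run length is $T$. We write $\mathrm Df$ for the Jacobian of $f$.

\section{Related Work}
\label{sec:related}

\paragraph{Calibration for decisions.}
The selected-plan moment is the loss-estimation condition of \citet{zhao2021}. Required for all proper losses, it is the proper calibration of \citet{okoroafor2025}. Partial calibration and plug-in minimax decisions are studied by \citet{kiyani2026} and \citet{preciado2026}, and multiclass omniprediction by \citet{hu2026}. If the outcome cannot depend on the forecaster's current random draw, finite families of vector tests can be calibrated in polynomial time \citep{noarov2025,zhang2025,farina2026}. The obstruction proved here is therefore caused by feedback.

\paragraph{Forecasts that the outcome can see.}
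Defensive forecasting \citep{vovk2005} and deterministic calibration \citep{kakade2008,foster2018} enforce continuous tests by solving~\eqref{eq:hedge} with a fixed-point theorem. \citet{foster2021} distinguish these fixed-point procedures from randomized minimax procedures. \citet{chernov2009} use defensive forecasting to compete under several losses at once, and \citet{perdomo2025} applies it to performative binary outcomes, where the search is one-dimensional. We use this framework unchanged and observe that, for controller sensitivities, ascent replaces the fixed-point computation.

\paragraph{Gradient fields in online learning.}
\citet{ahunbay2024} and \citet{cai2025} show that online gradient descent has low regret against deviations generated by gradient fields and proximal maps. They are the closest precedents for the special role of gradients. Their arguments telescope a potential that is fixed in time. Our potentials change arbitrarily with the state of the plant.

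\paragraph{Complexity of fixed points.}
\citet{hazan2012} prove that weak calibration against a rich family of tests is PPAD-hard, and \citet{anagnostides2026} prove PPAD-hardness of performative stability. Those reductions use a nongradient interaction among many coordinates. Ours needs one prescribed test on as few as two coordinates. In spirit it is closer to the hardness of constant-rank games \citep{mehta2014}, which perturbs zero-sum structure; we perturb potential structure. The oscillation is inspired by the corrugations of \citet{nash1954}. Correcting a function by its average along a flow is a classical device in dynamics; see \citet{sullivan1976} for the related theory of one-forms positive on a flow.

\paragraph{Predictive control with untrusted forecasts.}
Our closed-loop proof uses the standard shifted-plan argument \citep{mayne2000}. \citet{li2022} obtain robustness and consistency in linear-quadratic control by tuning the controller's trust in a prediction. Here the controllers are left unchanged, may have hard constraints, and share one recalibrated forecast.

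\paragraph{Organization.}
Section~\ref{sec:setup} defines the model and states the dichotomy. Section~\ref{sec:upper} gives the algorithm, and Section~\ref{sec:control} its control consequences. Section~\ref{sec:lower} proves the lower bounds. Section~\ref{sec:discussion} discusses their scope.

\section{Predictive Control with Forecast Feedback}
\label{sec:setup}

\subsection{Protocol and residual moments}
Let $\calP\subset\R^d$ be compact and convex, with diameter $D$. At time $t=1,2,\ldots$, the forecaster observes a history $h_t$ and issues $v_t\in\calP$. The statistic $y_t\in\calP$ is revealed before time $t+N$. Each history and each outcome may depend in any way on all forecasts issued before it is revealed. We call a rule for generating them an \emph{environment}.

A test is a field $\psi(h,p)\in\R^d$. Its cumulative moment is
\[
 S_T(\psi)=\sum_{t=1}^T\psi(h_t,v_t)^\top(y_t-v_t).
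\]
The test is \emph{$B$-bounded} if $|\psi(h,p)^\top(p'-p)|\le B$ for all $h$ and all $p,p'\in\calP$. It is a \emph{gradient test} if, for every $h$, some function $\Phi_h$ satisfies
\[
 \Phi_h(p')-\Phi_h(p)=\int_0^1\psi\bigl(h,p+\tau(p'-p)\bigr)^\top(p'-p)\,d\tau
 \qquad(p,p'\in\calP).
\]
Gradient tests are closed under linear combinations whose coefficients depend on $h$.

\subsection{Controllers and their sensitivities}
A controller has feasible plans $\calA(h)$ and utility $U_h(a,p)=c_h(a)+r_h(a)^\top p$. It selects a maximizer $\pi(h,p)$. Its value is $\val_h(p)=U_h(\pi(h,p),p)$, and its sensitivity is $g(h,p)=r_h(\pi(h,p))$. Thus $S_T(g)$ is the realized utility of the selected plans minus their anticipated utility.

\begin{definition}[Regular controller]
A controller is \emph{$\beta$-regular} if, for all $h$, $p\in\calP$ and $a\in\calA(h)$,
\begin{equation}
 \val_h(p)-U_h(a,p)\ge\frac1{2\beta}\|g(h,p)-r_h(a)\|^2.
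 \label{eq:growth}
\end{equation}
\end{definition}

If $\calA(h)$ is convex, the utility is $\mu$-strongly concave in the plan, and $r_h$ is $K$-Lipschitz, then~\eqref{eq:growth} holds with $\beta=K^2/\mu$. This includes strictly convex quadratic programs whose linear term is affine in the forecast.

\begin{lemma}[Sensitivities span the gradient tests]
\label{lem:span}
The sensitivity of a $\beta$-regular controller is a gradient test and is $\beta$-Lipschitz in $p$. Conversely, if $\nabla\Phi$ is $L$-Lipschitz on $\calP$, with $L>0$, then $\nabla\Phi=g_1-g_2$ for two $9L$-regular controllers. Both select the plan $a=p$, and their coefficients at any plan are determined by $\Phi$ and $\nabla\Phi$ at that plan.
\end{lemma}
\begin{proof}
Suppress $h$. Apply~\eqref{eq:growth} at $p$ with $a=\pi(p')$ and at $p'$ with $a=\pi(p)$. Adding gives
\[
 (g(p)-g(p'))^\top(p-p')\ge\beta^{-1}\|g(p)-g(p')\|^2,
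\]
so $g$ is $\beta$-Lipschitz. Optimality also gives
\[
 g(p)^\top(p'-p)\le\val(p')-\val(p)\le g(p')^\top(p'-p).
\]
Summing over a fine partition of a segment shows that $\val$ is a potential for $g$.

For the converse, put $\phi_1=\Phi+L\|p\|^2$ and $\phi_2=L\|p\|^2$. Both are $L$-strongly convex with $3L$-Lipschitz gradients. Take $\calA=\calP$ and $U_i(a,p)=\phi_i(a)+\nabla\phi_i(a)^\top(p-a)$. Then
\[
 U_i(p,p)-U_i(a,p)\ge\frac L2\|p-a\|^2\ge\frac1{18L}\|\nabla\phi_i(p)-\nabla\phi_i(a)\|^2 .
\]
Hence the selected plan is $p$, the controller is $9L$-regular, and $g_i=\nabla\phi_i$.
\end{proof}

\subsection{A characterization of the tests that can be added}
Fix $k$ and a field $\psi:[0,1]^k\to\R^k$. For every $d\ge k$, regard $\psi$ as a test on $\calP=[0,1]^d$ that reads the first $k$ coordinates and is padded with zeros. An oracle for a controller returns $\pi(h,p)$ for a given $p$, and $c_h(a),r_h(a)$ for a given $a$.

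\begin{definition}[Compatible test]
\label{def:compatible}
The field $\psi$ is \emph{compatible with decision calibration} if some possibly randomized forecaster solves the following task for $N=1$. It receives $d$, an accuracy $\varepsilon$, bounds $\beta$ and $B$, and oracles for $m$ controllers that are $\beta$-regular and have $B$-bounded sensitivities $g_1,\ldots,g_m$. It stops after $T\ge1$ rounds. In every environment, with probability at least $2/3$,
\begin{equation}
 |S_T(\psi)|\le\varepsilon T
 \qquad\text{and}\qquad
 \max_i|S_T(g_i)|\le\varepsilon T.
 \label{eq:task}
\end{equation}
The numbers of rounds and oracle calls must be polynomial in $d,m,\beta,B$ and $1/\varepsilon$.
\end{definition}

\begin{theorem}[Dichotomy under feedback]
\label{thm:dichotomy}
For a $C^2$ field $\psi:[0,1]^k\to\R^k$, the following are equivalent:
\begin{enumerate}[leftmargin=*]
\item $\psi$ is compatible with decision calibration;
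\item the Jacobian of $\psi$ is symmetric everywhere;
\item $\psi$ is the difference of the sensitivities of two regular controllers.
\end{enumerate}
If these conditions fail, there is a constant $C$, depending only on $\psi$, for which the following hold with $m=2$, $\beta=B=d^{C}$ and $\varepsilon=d^{-C}$.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item Achieving~\eqref{eq:task} with probability $2/3$ requires $2^{\Omega(d)}$ rounds and oracle calls in total.
\item If $\psi$ can be evaluated in polynomial time, achieving~\eqref{eq:task} is PPAD-hard, even when both controllers are explicitly given strictly convex quadratic programs with polyhedral constraints.
\end{enumerate}
Both bounds hold for memoryless environments $y_t=R(v_t)$, where $R$ is Lipschitz and the forecaster may also query it.
\end{theorem}

Part (b) means that a polynomial-time forecaster would solve every problem in PPAD in polynomial time, with randomization if the forecaster uses it. The proof is completed in Section~\ref{sec:proof}.

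\section{Polynomial-Time Calibration of Gradient Tests}
\label{sec:upper}

We assume that linear functions can be maximized over $\calP$. One \emph{step} consists of one such maximization, one evaluation of each test, and polynomially many arithmetic operations.

\begin{theorem}[Pathwise calibration]
\label{thm:upper}
Let $\psi_1,\ldots,\psi_m$ be $B$-bounded gradient tests that are $L$-Lipschitz in $p$. Put
\[
 z_{i,t}=\psi_i(h_t,v_t)^\top(y_t-v_t),\qquad
 \eta_j=\frac{2^{-j}}B,\qquad
 \Lambda_j=1+\log\bigl(4mj(j+1)\bigr).
\]
There is a deterministic forecaster that uses $O((1+LD^2/B)\,t^4)$ steps at time $t$ and satisfies
\begin{equation}
 |S_T(\psi_i)|\le\eta_j\sum_{t=1}^Tz_{i,t}^2+\frac{N\Lambda_j}{\eta_j}
 \label{eq:second_order}
\end{equation}
in every environment, for all $i\le m$, $j\ge1$ and $T\ge1$. In particular,
\begin{equation}
 \max_i|S_T(\psi_i)|=O\Bigl(B\sqrt{NT\log(2m\log 2T)}\Bigr).
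 \label{eq:rate}
\end{equation}
\end{theorem}

The proof uses the product weights of \citet{cesabianchi2007}, the interleaving of \citet{weinberger2002}, and the nonconvex Frank--Wolfe analysis of \citet{lacoste2016}.

\begin{proof}
For $i\le m$, $\sigma\in\{-1,1\}$ and $j\ge1$, define
\[
 W^t_{i,\sigma,j}=\frac1{2mj(j+1)}
 \prod_{\substack{j\le s<t\\ s\equiv t\ (\mathrm{mod}\ N)}}(1+\sigma\eta_jz_{i,s}),
 \qquad
 \Psi_t(p)=\sum_{i,\sigma}\sum_{j\le t}W^t_{i,\sigma,j}\,\sigma\eta_j\,\psi_i(h_t,p).
\]
The weights are positive and use only outcomes revealed by time $t$. With $\delta_t=1/(t(t+1))$, the forecaster issues a point $v_t$ satisfying
\begin{equation}
 \max_{y\in\calP}\Psi_t(v_t)^\top(y-v_t)\le\delta_t.
 \label{eq:stationary}
\end{equation}
Let $W^t$ be the sum of all weights at time $t$. It equals one for $t\le N$, and
\[
 W^{t+N}=W^t+\Psi_t(v_t)^\top(y_t-v_t)\le W^t+\delta_t.
\]
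Since $\sum_t\delta_t=1$, we have $W^t\le2$ whenever~\eqref{eq:stationary} held at all earlier times.

We next find $v_t$. Because $W^t\le2$ and $\eta_j\le1/(2B)$, the field $\Psi_t$ is $1$-bounded and $(L/B)$-Lipschitz. It is a gradient test. Its potential $\Phi$ varies by at most $2$ over $\calP$, since $|\Psi_t(p'')^\top(p'-p)|\le2$ for any three points of $\calP$. Put $K=\max\{1,LD^2/B\}$ and start from any $p\in\calP$. While a maximizing $y$ satisfies $\Psi_t(p)^\top(y-p)>\delta_t$, replace $p$ by $p+(\delta_t/K)(y-p)$. Each replacement increases $\Phi$ by at least
\[
 \frac{\delta_t^2}K-\frac K2\Bigl(\frac{\delta_t}K\Bigr)^2=\frac{\delta_t^2}{2K}.
\]
The loop therefore ends after at most $4K/\delta_t^2$ replacements, at a point satisfying~\eqref{eq:stationary}.

Every weight is at most $2$ at all times. Take logarithms, use $\log(1+u)\ge u-u^2$ for $|u|\le1/2$, and sum over the $N$ residue classes. This gives
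\[
 \sigma\eta_j\sum_{j\le t\le T}z_{i,t}\le\eta_j^2\sum_{t\le T}z_{i,t}^2+N\log\bigl(4mj(j+1)\bigr).
\]
The terms with $t<j$ contribute at most $(j-1)B\le1/\eta_j$ to $|S_T(\psi_i)|$, which proves~\eqref{eq:second_order}.

For~\eqref{eq:rate}, let $\Lambda$ be the largest $\Lambda_j$ with $2^j\le2T$. If $T<4N\Lambda$, the bound $BT$ suffices. Otherwise choose $2^j$ within a factor two of $\sqrt{T/(N\Lambda)}$ and use $z_{i,t}^2\le B^2$.
\end{proof}

\begin{remark}[The factor $\sqrt{NT}$ is necessary]
Take $\calP=[-1,1]$ and two tests that depend only on the history. Divide time into blocks of length $N$. During a block, let the two test values form a unit vector orthogonal to the pair of moments accumulated in earlier blocks. After seeing the block's forecasts, the environment sets all its outcomes to $-1$ if their sum is nonnegative, and to $1$ otherwise. The squared norm of the moment pair grows by at least $N^2$. Hence one moment is at least $\sqrt{NT/2}$ in absolute value whenever $N$ divides $T$.
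\end{remark}

\begin{remark}[The remaining obstacle is computational]
For arbitrary continuous tests, Brouwer's theorem supplies a solution of~\eqref{eq:stationary}, and the moment bounds still hold. The gradient property is used only to find that solution.
\end{remark}

\section{Closed-Loop Consequences}
\label{sec:control}

Throughout this section the forecaster is that of Theorem~\ref{thm:upper}. Each guarantee requires one test in its list. The guarantees therefore hold together, for any finite number of controllers using the same forecast.

\subsection{Evaluation, comparison and accuracy}
Fix a $\beta$-regular controller, write $a_t=\pi(h_t,v_t)$, and let $\varphi(h)\in[0,1]$ be a weight on histories. The product $\varphi g$ is a gradient test. If it is listed, then~\eqref{eq:rate} bounds
\[
 \Bigl|\sum_{t\le T}\varphi(h_t)\bigl\{U_{h_t}(a_t,y_t)-U_{h_t}(a_t,v_t)\bigr\}\Bigr|.
\]
By linearity, finitely many weights cover every operating shift in their span, including one chosen after the run. The bound is multiplied by the $\ell_1$ norm of its coefficients. This enforces the product moments of \citet{preciado2026} on the trajectory generated by the recalibrated controller itself.

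We can also compare $a_t$ with a rival plan $\tilde a_t=\tilde\pi(h_t,v_t)\in\calA(h_t)$. The relevant test is
\begin{equation}
 \varphi(h)\bigl\{g(h,p)-r_h(\tilde\pi(h,p))\bigr\}.
 \label{eq:rival_test}
\end{equation}
It is a Lipschitz gradient test if the rival ignores the current forecast. The same is true if the rival is a regular controller with the same $r_h$ but a different penalty or tighter constraints. Let
\[
 \Gamma_t=U_{h_t}(a_t,v_t)-U_{h_t}(\tilde a_t,v_t)\ge0
\]
be the anticipated advantage of the nominal plan.

\begin{corollary}[Anticipated advantages are realized]
\label{cor:advantage}
Suppose~\eqref{eq:rival_test} is listed and the forecaster is run with $B\ge2\beta D^2$. Put $C_0=2BN(1+\log8m)$. In every environment and for every $T$,
\[
 \sum_{t\le T}\varphi(h_t)\bigl\{U_{h_t}(a_t,y_t)-U_{h_t}(\tilde a_t,y_t)\bigr\}
 \ge\frac12\sum_{t\le T}\varphi(h_t)\Gamma_t-C_0.
\]
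\end{corollary}
\begin{proof}
Let $z_t$ be the increment of the moment of~\eqref{eq:rival_test}. The left side is $\sum_t\{\varphi(h_t)\Gamma_t+z_t\}$. By~\eqref{eq:growth},
\[
 z_t^2\le2\beta D^2\varphi(h_t)\Gamma_t\le B\varphi(h_t)\Gamma_t.
\]
Apply~\eqref{eq:second_order} with $j=1$.
\end{proof}

For accuracy, use the $2$-regular controller $U(a,p)=2a^\top p-\|a\|^2$ on $\calP$, and take as its rival a base forecast $b_t\in\calP$ contained in $h_t$. The corollary gives
\begin{equation}
 \sum_{t\le T}\|y_t-v_t\|^2\le\sum_{t\le T}\|y_t-b_t\|^2+C_0.
 \label{eq:accuracy}
\end{equation}
If $b_t$ is the conditional mean of $y_t$ given the past, then~\eqref{eq:accuracy} implies $\E\sum_{t\ge1}\|v_t-b_t\|^2\le C_0$. Thus the correction to a correct model vanishes over time.

\subsection{Receding-horizon control}
Consider a plant $x_{t+1}=F(x_t,u_t,w_t)$ with stage cost $\ell\ge0$, terminal cost $J_f\ge0$ and terminal control law $\kappa_f$. A plan is a list of $N$ inputs or state-feedback laws, of which only the first is applied. The statistic $y_t$ is a function of $w_t,\ldots,w_{t+N-1}$. Let $J_t(a)$ be the cost, including the terminal cost, of running plan $a$ from $x_t$ against these realized disturbances.

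\begin{assumption}[Affine interface and terminal conditions]
\label{ass:mpc}
\leavevmode
\begin{enumerate}[leftmargin=*]
\item The controller is $\beta$-regular, and $J_t(a)+U_{h_t}(a,y_t)$ does not depend on $a$.
\item There is a feasible initial plan $\tilde a_1$. The plan $\tilde a_{t+1}$ obtained by deleting the first entry of $a_t$ and appending $\kappa_f$ is feasible at time $t+1$.
\item Under every admissible disturbance sequence, each feasible plan ends in a set $\mathcal X_f$. For $x\in\mathcal X_f$ and every admissible $w$,
\[
 \ell(x,\kappa_f(x),w)+J_f\bigl(F(x,\kappa_f(x),w)\bigr)\le J_f(x)+\rho(w).
\]
\end{enumerate}
\end{assumption}

The shifted plan $\tilde a_t$ is known before $v_t$ is issued, so it is an admissible rival. In this case $\Gamma_t$ is the anticipated saving from replanning at time $t$.

\begin{theorem}[Closed-loop cost of nominal predictive control]
\label{thm:closed_loop}
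Suppose Assumption~\ref{ass:mpc} holds, and that Corollary~\ref{cor:advantage} applies with $\varphi=1$ and the shifted plan as rival. Write $\ell_t=\ell(x_t,u_t,w_t)$. For every mechanism generating admissible disturbances and every $T$,
\begin{equation}
 \sum_{t=1}^T\ell_t\le\sum_{t=1}^T\rho(w_{t+N})-\frac12\sum_{t=1}^T\Gamma_t+J_1(\tilde a_1)+C_0.
 \label{eq:closed_loop}
\end{equation}
Suppose in addition that $\rho$ is bounded and nonnegative, and that $\sum_{t\le T}\rho(w_t)\le\theta\sum_{t\le T}\ell_t+C_1$ for all $T$ and some $\theta<1$. Then $\sum_{t\ge1}\ell_t<\infty$.
\end{theorem}
\begin{proof}
Against the realized disturbances, $\tilde a_{t+1}$ follows the same states as $a_t$ until time $t+N$ and then applies $\kappa_f$. The terminal inequality gives
\[
 \ell_t+J_{t+1}(\tilde a_{t+1})\le J_t(a_t)+\rho(w_{t+N}).
\]
The affine interface gives
\[
 J_t(a_t)=J_t(\tilde a_t)-\{U_{h_t}(a_t,y_t)-U_{h_t}(\tilde a_t,y_t)\}.
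\]
Sum over $t$, discard $J_{T+1}(\tilde a_{T+1})\ge0$, and apply Corollary~\ref{cor:advantage}. This proves~\eqref{eq:closed_loop}. Under the additional conditions, it follows that
\[
 (1-\theta)\sum_{t\le T}\ell_t\le C_1+N\sup\rho+J_1(\tilde a_1)+C_0.\qedhere
\]
\end{proof}

\begin{example}[Constrained linear MPC]
Take a linear plant with bounded additive disturbances, a positive definite quadratic cost, plans $u=Kx+c_j$ with $K$ stabilizing, and the tightened constraints of \citet{chisci2001}. The plan-dependent part of $J_t$ is a strictly convex quadratic whose linear term is affine in $y_t=(w_t,\ldots,w_{t+N-1})$. For any $\gamma_f$ above the $H_\infty$ gain of $K$, the bounded real lemma gives a quadratic $J_f$ with $\rho(w)=\gamma_f^2\|w\|^2$. The controller that simply trusts the recalibrated forecast then has disturbance gain at most $\gamma_f$, up to an additive constant. By~\eqref{eq:accuracy}, that forecast retains the accuracy of any learned model supplied to it.
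\end{example}

\section{One Nongradient Test Is Intractable}
\label{sec:lower}

We reduce from approximate fixed points in dimension $n=d-k$. In this section $\poly(n)$ denotes a bound $Cn^C$, where $C$ may depend on $\psi$ and on the constants of the source problem, but not on its instance. A function is \emph{tame} if it is differentiable and its value, its derivative and the Lipschitz constant of its derivative are at most $\poly(n)$ when all coordinates lie in $[-1,2]$. For an intermediate function of one variable, these bounds are required on the range where it is used.

Fix a rational constant $\varepsilon_0\in(0,1)$ and a tame map $f$ with values in $[0,1]^n$. Put
\[
 X(\xi)=f(\xi)-\xi,\qquad
 \Fix(f)=\{\xi\in[0,1]^n:\|X(\xi)\|_\infty\le\varepsilon_0\}.
\]
We will construct an environment in which a combination of three moments increases at every forecast that does not exhibit a point of $\Fix(f)$. A potential alone cannot increase along $X$, because $X$ may have closed orbits. We first show that one additional product term suffices.

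\subsection{A function that varies along every segment}

\begin{lemma}[Uniform oscillation]
\label{lem:wave}
Let $\gamma=\varepsilon_0^4/(2^{14}n^3)$. There is a $1$-periodic piecewise cubic function $\vartheta$, with $\vartheta$ and $\vartheta'$ tame, such that $\Theta(z)=\sum_{i=1}^n\vartheta(z_i)$ satisfies
\[
 \int_0^1\bigl(e^\top\nabla\Theta(z+\tau e)\bigr)^2\,d\tau\ge\gamma
 \qquad\text{whenever }z\in\R^n,\quad\varepsilon_0\le\|e\|_\infty\le1.
\]
\end{lemma}
\begin{proof}
Set $\delta=\varepsilon_0^2/(128n^3)$. Let $\chi$ be the $1$-periodic function equal to $\delta^{-1}(1-|u|/\delta)_+$ on $[-1/2,1/2]$. Define $\vartheta$ by $\vartheta''=1-\chi$ and $\vartheta(0)=\vartheta'(0)=0$. The function $1-\chi$ is even and has mean zero. Hence $\vartheta'$ is odd and periodic, and $\vartheta$ is periodic. Moreover $|\vartheta|,|\vartheta'|\le1$ and $|\vartheta''|\le\delta^{-1}$, and $\vartheta''$ is $\delta^{-2}$-Lipschitz.

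For $\phi(\tau)=\Theta(z+\tau e)$ we have
\[
 \phi''(\tau)=\|e\|^2-\sum_ie_i^2\,\chi(z_i+\tau e_i).
\]
Call coordinate $i$ fast if $|e_i|\ge8n\delta$. The other coordinates contribute at most $n(8n\delta)^2/\delta=\varepsilon_0^2/2$ to the sum.

A fast coordinate travels a distance at most one. It therefore meets at most two intervals on which $\chi>0$, and it spends time at most $2\delta/|e_i|\le1/(4n)$ in each. Removing these times deletes at most $2n$ intervals from $[0,1]$, of total length at most $1/2$. Some remaining interval $I$ has length at least $1/(2(2n+1))\ge1/(6n)$, and $\phi''\ge\varepsilon_0^2/2$ on $I$.

If $\tau_0$ minimizes $|\phi'|$ on the closure of $I$, then $|\phi'(\tau)|\ge(\varepsilon_0^2/2)|\tau-\tau_0|$ on $I$. Consequently
\[
 \int_I(\phi')^2\ge\frac{\varepsilon_0^4}4\cdot\frac{|I|^3}{12}\ge\gamma.\qedhere
\]
\end{proof}

\subsection{A potential and one product term}

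\begin{theorem}[Compression to three scalar functions]
\label{thm:corrugation}
There are tame functions $A_0,A_1,A_2$ such that
\begin{equation}
 X(\xi)^\top\bigl\{\nabla A_0(\xi)+A_1(\xi)\nabla A_2(\xi)\bigr\}\ge\frac\gamma2
 \qquad\text{for all }\xi\in[0,1]^n\setminus\Fix(f).
 \label{eq:corrugation}
\end{equation}
Each $A_i(\xi)$ is an explicit function of $\xi$ and $f(\xi)$.
\end{theorem}
\begin{proof}
Let $P(z,e)=e^\top\nabla\Theta(z)$. For an integer $Q$, define
\[
 K(z,e)=\frac1Q\sum_{l=0}^{Q-1}\Bigl(1-\frac lQ\Bigr)P\Bigl(z+\frac lQe,\,e\Bigr)^2.
\]
Fix $z$ and $e$ with $\varepsilon_0\le\|e\|_\infty\le1$, and write $q(\tau)=P(z+\tau e,e)^2$. Then $e^\top\nabla_zK(z,e)$ is a Riemann sum for
\[
 \int_0^1(1-\tau)q'(\tau)\,d\tau=\int_0^1q(\tau)\,d\tau-q(0).
\]
The integrand on the left is $\poly(n)$-Lipschitz, uniformly in $z$ and $e$. Choose $Q\le\poly(n)$ so that the quadrature error is at most $\gamma/4$. Lemma~\ref{lem:wave} gives
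\begin{equation}
 e^\top\nabla_zK(z,e)+P(z,e)^2\ge\frac{3\gamma}4.
 \label{eq:frozen}
\end{equation}

For an integer frequency $\omega\ge1$, set
\[
 A_0(\xi)=\frac{K(\omega\xi,X(\xi))}\omega,\qquad
 A_1(\xi)=P(\omega\xi,X(\xi)),\qquad
 A_2(\xi)=\frac{\Theta(\omega\xi)}\omega.
\]
Then $X^\top\nabla A_2=A_1$. With $(z,e)=(\omega\xi,X(\xi))$, the chain rule gives
\[
 X^\top(\nabla A_0+A_1\nabla A_2)
 =e^\top\nabla_zK(z,e)+P(z,e)^2+\frac1\omega\nabla_eK(z,e)^\top\mathrm DX(\xi)\,e.
\]
On the cube outside $\Fix(f)$ we have $\varepsilon_0\le\|e\|_\infty\le1$, so~\eqref{eq:frozen} applies. Each coordinate of $\nabla_eK$ is at most $2n(1+\delta^{-1})$ in absolute value, for every $z$. The last term is therefore bounded by $\poly(n)/\omega$, with a numerator independent of $\omega$. Choose $\omega\le\poly(n)$ to make it at most $\gamma/4$. This proves~\eqref{eq:corrugation}, and the three functions are tame by the chain rule.
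\end{proof}

\subsection{Transfer to an arbitrary nongradient test}
Near a point where its Jacobian is not symmetric, any test looks like a gradient plus a multiple of $(0,s_1)^\top$ on a suitable coordinate plane. We use two forecast coordinates to carry small copies of $A_1$ and $A_2$. Write $v=(s,\xi)\in[0,1]^k\times[0,1]^n$.

\begin{proposition}[A moment that increases away from fixed points]
\label{prop:lift}
Suppose $\psi$ is $C^2$ and its Jacobian is not everywhere symmetric. There are a tame function $\Phi$, a Lipschitz map $R:[0,1]^d\to[0,1]^d$, and $\gamma_*\ge1/\poly(n)$ such that
\begin{equation}
 \{\nabla\Phi(v)+\psi(v)\}^\top(R(v)-v)\ge\gamma_*
 \qquad\text{whenever }\xi\notin\Fix(f).
 \label{eq:lift}
\end{equation}
The values $\Phi(v)$, $\nabla\Phi(v)$ and $R(v)$ are determined by $v$, $f(\xi)$ and $\mathrm Df(\xi)$.
\end{proposition}
\begin{proof}
By continuity, the Jacobian $J=\mathrm D\psi(s^0)$ is nonsymmetric at some rational interior point $s^0$. Relabel coordinates so that $\kappa=J_{21}-J_{12}>0$. Define
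\[
 q_0(u)=\psi(s^0)^\top u+\tfrac12\bigl(J_{11}u_1^2+2J_{12}u_1u_2+J_{22}u_2^2\bigr).
\]
For small $u$ and any $\dot u$, both supported on the first two coordinates, Taylor's formula gives
\begin{equation}
 \psi(s^0+u)^\top\dot u=\nabla q_0(u)^\top\dot u+\kappa u_1\dot u_2+O(\|u\|^2\|\dot u\|).
 \label{eq:taylor}
\end{equation}
For $\alpha>0$, put
\[
 u(\xi)=\alpha\,(A_1(\xi),A_2(\xi),0,\ldots,0)^\top,\qquad
 \dot u(\xi)=\mathrm Du(\xi)X(\xi),\qquad
 G=\kappa\alpha^2A_0-q_0\circ u.
\]
By~\eqref{eq:taylor},
\[
 X^\top\nabla G+\psi(s^0+u)^\top\dot u
 =\kappa\alpha^2X^\top(\nabla A_0+A_1\nabla A_2)+O(\alpha^3\poly(n)).
\]
Choose $\alpha\ge1/\poly(n)$ small enough that the remainder is at most $\kappa\alpha^2\gamma/4$, and that $\|u\|+\|\dot u\|$ is less than the distance from $s^0$ to the boundary of $[0,1]^k$. Theorem~\ref{thm:corrugation} gives
\begin{equation}
 X^\top\nabla G+\psi(s^0+u)^\top\dot u\ge2\gamma_*
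 \quad\text{outside }\Fix(f),\qquad\gamma_*=\kappa\alpha^2\gamma/8.
 \label{eq:graph}
\end{equation}

Now let $o=s-s^0-u(\xi)$ be the offset of the forecast from this graph, and define
\[
 \Phi(s,\xi)=G(\xi)-\frac M2\|o\|^2,\qquad
 R(s,\xi)=\bigl(s^0+u(\xi)+\dot u(\xi),\ f(\xi)\bigr).
\]
The map $R$ is Lipschitz and takes values in the cube. We have $R(v)-v=(\dot u-o,X)$, and the derivative of $o$ in this direction is $-o$. Hence
\[
 \nabla\Phi(v)^\top(R(v)-v)=X^\top\nabla G+M\|o\|^2.
\]
Since $\psi$ is bounded and Lipschitz and $\|\dot u\|\le1$, there is a constant $C_\psi>0$ with
\[
 \psi(s)^\top(\dot u-o)\ge\psi(s^0+u)^\top\dot u-C_\psi\|o\|.
\]
By~\eqref{eq:graph}, the left side of~\eqref{eq:lift} is at least
\[
 2\gamma_*+M\|o\|^2-C_\psi\|o\|\ge2\gamma_*-\frac{C_\psi^2}{4M}.
\]
Take an integer $M\le\poly(n)$ with $M\ge C_\psi^2/(4\gamma_*)$. All parameters depend on $f$ only through its tameness bounds, which gives the last assertion.
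\end{proof}

\subsection{Proof of the dichotomy}
\label{sec:proof}
We use two published lower bounds.
\begin{enumerate}[label=(H\arabic*),leftmargin=*]
\item There are constants $L_0,\varepsilon_1>0$ with the following property. Any randomized algorithm that, given value queries to a map $f_0:[0,1]^n\to[0,1]^n$ that is $L_0$-Lipschitz in the maximum norm, finds $\xi$ with $\|f_0(\xi)-\xi\|_\infty\le\varepsilon_1$ with probability $2/3$ needs $2^{\Omega(n)}$ queries \citep[extending][]{hirsch1989}; see \citet{babichenko2016}.
\item For some constant $\varepsilon_2>0$, finding an $\varepsilon_2$-approximate Nash equilibrium is PPAD-hard in polymatrix games of degree three with two actions per player and payoffs in $[0,1]$ \citep{rubinstein2018}.
\end{enumerate}
We may take $\varepsilon_1$ and $\varepsilon_2$ rational and less than one.

\begin{proof}[Proof of Theorem~\ref{thm:dichotomy}]
On a cube, a $C^2$ field is a gradient exactly when its Jacobian is symmetric. Conditions 2 and 3 are thus equivalent by Lemma~\ref{lem:span}. They imply condition 1 by Theorem~\ref{thm:upper}. Suppose now that condition 2 fails. It remains to prove (a), which contradicts condition 1, and (b).

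Let $\Phi$, $R$ and $\gamma_*$ come from Proposition~\ref{prop:lift}. Suppose two controllers satisfy
\begin{equation}
 \|g_1-g_2-\nabla\Phi\|\le\frac{\gamma_*}{2\sqrt d}\qquad\text{on }[0,1]^d.
 \label{eq:realize}
\end{equation}
Run the forecaster in the environment $y_t=R(v_t)$. If no forecast $v_t=(s_t,\xi_t)$ has $\xi_t\in\Fix(f)$, then~\eqref{eq:lift} gives
\[
 S_T(g_1)-S_T(g_2)+S_T(\psi)\ge\gamma_*T/2.
\]
For $\varepsilon\le\gamma_*/8$ this contradicts~\eqref{eq:task}. Every successful run therefore exhibits a point of $\Fix(f)$.

For (a), take $f_0$ from (H1) and set $\varepsilon_0=\varepsilon_1/2$. Lemma~\ref{lem:smoothing} gives a tame $f$ within $\varepsilon_0$ of $f_0$, whose value and Jacobian cost $n+1$ queries. Every point of $\Fix(f)$ solves the problem in (H1). Lemma~\ref{lem:span} supplies controllers with $g_1-g_2=\nabla\Phi$ and $\beta,B\le\poly(n)$. Each round, each oracle call, each query to $R$ and each test of membership in $\Fix(f)$ can be simulated with $n+1$ queries to $f_0$. Thus (H1) gives (a).

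For (b), take an $n$-player game from (H2). Let $\xi_i$ be the probability that player $i$ uses the second action, and let $\Delta_i(\xi)$ be the payoff advantage of that action. The function $\Delta_i$ is affine, and $|\Delta_i|\le3$ on the cube. Let $\sigma:\R\to[0,1]$ be a fixed piecewise quadratic $C^1$ function that equals $0$ below $-1$ and $1$ above $1$. Put
\[
 f_i(\xi)=\sigma(\Delta_i(\xi)/\varepsilon_2),\qquad\varepsilon_0=\varepsilon_2/3.
\]
At a point of $\Fix(f)$, each player either has $|\Delta_i|\le\varepsilon_2$ or is within $\varepsilon_2/3$ of a best response. Such a point is an $\varepsilon_2$-approximate equilibrium.

The construction of $\Phi$ and $R$ can use rational constants. Indeed, approximating $\psi(s^0)$ to within $O(\alpha^2)$ and $J$ to within $O(\alpha)$ only changes the remainder $O(\alpha^3\poly(n))$ in Proposition~\ref{prop:lift}, and finite differences give these approximations. Then $R$ is computable in polynomial time. The function $\Phi$ is built from the coordinates by a bounded number of layers of affine combinations, products, and applications of $\sigma$, $\vartheta$ and $\vartheta'$. Lemma~\ref{lem:qp} constructs, in polynomial time, two strictly convex quadratic programs satisfying~\eqref{eq:realize} with $\beta,B\le\poly(n)$. A polynomial-time forecaster would therefore find an approximate equilibrium.

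In both cases a sufficiently large $C$ gives $\beta,B\le d^C$ and $d^{-C}\le\gamma_*/8$.
\end{proof}

\begin{remark}[A consequence outside calibration]
A point satisfying~\eqref{eq:hedge} to inverse-polynomial accuracy can be found in polynomially many steps for the gradient of any tame function on $[0,1]^d$. By~\eqref{eq:lift}, the same problem for the field $\nabla\Phi(v)+(0,v_1,0,\ldots,0)^\top$ needs exponentially many queries and is PPAD-hard. A single asymmetric entry in the Jacobian is enough to restore the difficulty of general fixed-point computation.
\end{remark}

\section{Discussion and Limitations}
\label{sec:discussion}

\paragraph{What the dichotomy means for test design.}
Under a fixed law, a larger test library mainly costs data. Under feedback it can also cost exponential time. Weights that depend only on the observed history are harmless, because they preserve gradients. Weights that depend on the current forecast need not be. The same applies to secondary outputs of the selected plan, as Section~\ref{sec:example} shows. This gives a computational reason to treat evaluation bias and constraint risk separately.

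\paragraph{Regularity.}
Some continuity of the controller is necessary. On $[0,1]$, a controller with sensitivity $1$ above $1/2$ and $-1$ otherwise can be given an error of at most $-1/2$ in every round. Adding a small quadratic penalty to a convex planning problem restores regularity. The size of that penalty affects the running time and the constant $C_0$, but not~\eqref{eq:rate}.

\paragraph{Scope of the guarantees.}
The controller family is finite and accessible to the forecaster. The bound of order $t^4$ steps is polynomial but conservative. Corollary~\ref{cor:advantage} compares plans on the realized outcomes and does not describe the outcomes a rival would have caused. Theorem~\ref{thm:closed_loop} concerns the actual trajectory, but does not assert optimality among all feedback policies.

\paragraph{Scope of the lower bounds.}
The hard controllers are worst-case constructions, and the required accuracy is inverse polynomial in the dimension. We have not determined the complexity of one extra test when the accuracy, smoothness and diameter are all constant.

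\section{Conclusion}
The selected-plan moment can be calibrated in polynomial time on the trajectory that the forecast itself produces. Together with a comparison against the shifted plan, this gives nominal predictive control a worst-case closed-loop guarantee while preserving the accuracy of a learned forecaster. The reason is that a controller's sensitivity is the gradient of its value function. That property is also necessary: no fixed smooth test without it can be added at polynomial cost.

\appendix

\section{Smoothing a Fixed-Point Oracle}
\label{app:smoothing}

The following interpolation uses shifted grids, in the manner of the sampling argument of \citet{chen2009}.

\begin{lemma}
\label{lem:smoothing}
Let $f_0:[0,1]^n\to[0,1]^n$ be $L_0$-Lipschitz in the maximum norm. There is a tame map $f$ with values in $[0,1]^n$ and $\|f-f_0\|_\infty\le\varepsilon_0$ on the cube. Its value and Jacobian at any point are determined by $n+1$ values of $f_0$.
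\end{lemma}
\begin{proof}
Extend $f_0$ to $\R^n$ by clipping coordinates, and put $Q_0=\lceil L_0/\varepsilon_0\rceil$. For $j=0,\ldots,n$, tile $\R^n$ by cubes whose walls are $Q_0\xi_i\in\mathbb Z+j/(n+1)$. Let $c_j(\xi)$ be the center of the cube of tiling $j$ that contains $\xi$.

Choose a $1$-periodic tame function $\chi_0$ with values in $[0,1]$ that vanishes within $1/(4(n+1))$ of the integers and equals one at distance at least $1/(2(n+1))$ from them. Define
\[
 \theta_j(\xi)=\prod_{i=1}^n\chi_0\Bigl(Q_0\xi_i-\frac j{n+1}\Bigr),\qquad
 f(\xi)=\frac{\sum_j\theta_j(\xi)f_0(c_j(\xi))}{\sum_j\theta_j(\xi)}.
\]
Each coordinate produces a factor below one for at most one $j$. There are $n+1$ tilings, so the denominator is at least one. Each $\theta_j$ is tame because its factors lie in $[0,1]$, and it vanishes near the walls across which $c_j$ changes. Hence $f$ is tame, and its value and Jacobian depend only on the values $f_0(c_j(\xi))$. Finally, $f(\xi)$ is a convex combination of values within $L_0/(2Q_0)\le\varepsilon_0$ of $f_0(\xi)$.
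\end{proof}

\section{Realization by Quadratic Programs}
\label{app:qp}

The next argument is a smooth version of the representation of piecewise linear networks as differences of linear programs \citep{hertrich2024}.

\begin{lemma}
\label{lem:qp}
Suppose $\Phi$ is built from the coordinates by a bounded number of layers, each with $\poly(n)$ operations. An operation is an affine combination with rational coefficients bounded by $\poly(n)$, a product of two terms, or an explicit tame piecewise polynomial function of one variable. For every rational $\zeta\in(0,1)$, one can construct, in time polynomial in $1/\zeta$ and the description of $\Phi$, two controllers
\[
 \max_{a\in\calA_i}\Bigl\{a^\top(E_ip+e_i)-\frac{\mu_i}2\|a\|^2\Bigr\},\qquad i=1,2,
\]
with $\|g_1-g_2-\nabla\Phi\|\le\zeta$ on $[0,1]^d$. Each $\calA_i$ is a polytope in a unit cube, and $\|E_i\|$ and $1/\mu_i$ are polynomial in $n$ and $1/\zeta$.
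\end{lemma}
\begin{proof}
Work on $\Omega=[-1,2]^d$. By a \emph{program} we mean a function $p\mapsto\max_{a\in\calA}a^\top(Ep+e)$, where $\calA$ is a nonempty polytope in a unit cube, given by inequalities. Affine functions are programs. A nonnegative combination of programs is a program over the product of their polytopes. A maximum of programs is a program over variables $(a_l,\lambda_l)_l$, with $\lambda$ in a simplex and $a_l\in\lambda_l\calA_l$ \citep{balas1985}.

Call a function \emph{representable} if it is convex and tame on $\Omega$ and, for every $\nu>0$, a program within $\nu$ of it on $\Omega$ can be constructed in polynomial time, with dimension and coefficients polynomial in $n$ and $1/\nu$. We show by induction on the layers that every intermediate function is a difference of two representable functions.

For an affine combination, collect the positive and negative parts. Products reduce to squares through $4uw=(u+w)^2-(u-w)^2$. It remains to treat $\sigma(\phi_1-\phi_2)$, where $\phi_1,\phi_2$ are representable and $\sigma$ is tame. Let $K\le\poly(n)$ bound $|\phi_1-\phi_2|$. Adding and subtracting a quadratic writes $\sigma=\sigma_1-\sigma_2$ on $[-K,K]$, with $\sigma_1,\sigma_2$ convex and tame and $|\sigma_l'|\le K'\le\poly(n)$. The desired function is the difference of
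\begin{multline*}
 \sigma_l(\phi_1-\phi_2)+K'(\phi_1+\phi_2)\\
 =\max_{|u|\le K}\bigl\{(K'+\sigma_l'(u))\phi_1+(K'-\sigma_l'(u))\phi_2+\sigma_l(u)-u\sigma_l'(u)\bigr\},
 \qquad l=1,2.
\end{multline*}
The left side is tame. The right side is a maximum of nonnegative combinations of convex functions, up to constants, so it is convex. Restricting $u$ to a fine grid and approximating $\phi_1,\phi_2$ by programs gives the required program. Each layer changes sizes, bounds and accuracies polynomially, and the number of layers is bounded. Hence $\Phi=\phi_1-\phi_2$ with both terms representable.

Approximate $\phi_i$ within $\nu\le1$ by a program with $n_i$ variables, and subtract $\mu_i\|a\|^2/2$ from its objective, where $\mu_i=\nu/n_i$. The resulting value $\widehat\phi_i$ is within $2\nu$ of $\phi_i$ on $\Omega$. The controller is $(\|E_i\|^2/\mu_i)$-regular, and its sensitivity $g_i$ is a subgradient of $\widehat\phi_i$. Let $L\le\poly(n)$ be a Lipschitz constant of $\nabla\phi_i$; it does not depend on $\nu$. For $p\in[0,1]^d$ and a unit vector $w$,
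\[
 \sqrt\nu\,g_i(p)^\top w\le\widehat\phi_i(p+\sqrt\nu\,w)-\widehat\phi_i(p)
 \le\sqrt\nu\,\nabla\phi_i(p)^\top w+(L/2+4)\nu.
\]
Thus $\|g_i-\nabla\phi_i\|\le(L/2+4)\sqrt\nu$. Choose $\nu$ to make this at most $\zeta/2$.
\end{proof}

\end{document}
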